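# Can a Mamba Layer Be Learned in Polynomial Time on Every Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of linear attention can be learned in polynomial time with no assumption on the data. Mamba adds input-dependent forgetting, and the existing analyses of its training rely on specific data models. This paper determines what the gate costs in the distribution-free setting. Let the tokens lie in the unit ball, and let every gate weight vector have norm at most $B$. We give an agnostic learner for a Mamba layer whose running time is $(1/\epsilon)^{O(B^2)}$ times a factor that is polynomial in the dimension and nearly linear in the sequence length $L$. For any fixed $\gamma>0$, it uses $O((B^2+\log\log L)/\epsilon^{2+\gamma})$ examples, which is nearly optimal in $B$ and $\epsilon$. The width and memory span of the layer are unrestricted. We then show that the exponent is optimal for statistical query learners of polynomial tolerance: they need $(1/\epsilon)^{\Omega(B^2)}$ queries, even for one gate and noiseless labels. Under a standard assumption on local pseudorandom generators, no learner of any kind is polynomial in $B$.

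## 1 Introduction

Mamba (Gu & Dao, 2023) is a linear recurrent model in which each token decides how much of the state to erase. This selection mechanism lets it skip long stretches of irrelevant input while retaining what came before. It is the main difference between Mamba and two older models, linear attention and linear dynamical systems.

Both older models have efficient learning algorithms for arbitrary data. Yau et al. (2024) learn a layer of multi-head linear attention by regression on cubic features. Hazan et al. (2017) compete with every symmetric linear dynamical system by regression on spectral filters. Neither method handles selection. The weight that Mamba gives to a token is a product of up to $L$ nonlinear functions of an unknown vector, and a direct expansion of this product has degree growing with $L$. Recent work analyzes gradient training of Mamba on orthogonal patterns, single-index models and other structured data (Li et al., 2026; Oh et al., 2025; Shandirasegaran et al., 2026). To our knowledge, the distribution-free problem has remained open:

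*Can a Mamba layer be learned in polynomial time on every distribution? Which property of the layer governs the cost?*

### 1.1 Major Contributions

We show that the cost is governed by the Euclidean norm $B$ of the gate weights.

1. **A polynomial-time agnostic learner.** For every fixed $B$, a Mamba layer is learnable in polynomial time. The exponent of $1/\epsilon$ is $O(B^2)$, whatever the dimension, length, width, biases and decay rates. The learner draws gates at random and trains a linear readout. Its sample size is nearly optimal.

2. **A matching unconditional lower bound.** A statistical query (SQ) learner with $Q$ queries of tolerance $\tau$ must have $\log Q\cdot\log(1/\tau)=\Omega(B^2\log^2(1/\epsilon))$, for all $\tau$ down to $\epsilon^{\Theta(B)}$. At tolerance polynomial in $\epsilon$, the query complexity is therefore $(1/\epsilon)^{\Theta(B^2)}$.

3. **Hardness for general algorithms.** Under a local pseudorandom generator assumption, a single scalar gated recurrence cannot be learned to constant accuracy in time polynomial in $B$. The subexponential form of the assumption excludes time $\exp(B^{2-\delta})$ with polynomially many examples.

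### 1.2 Related Works

**Learning theory of Mamba.** Honarpisheh et al. (2025) prove generalization bounds for selective state space models, and a recent preprint (arXiv:2612.11727) gives distribution-dependent rates. These results concern sample size rather than computation. Muca Cirone et al. (2024) prove approximation results for selective recurrences, including ones with random weights. Li et al. (2026) write a Mamba layer as linear attention weighted by gate values of total mass at most one. We use this form in (2).

**Learning norm-bounded networks.** At length one, our class contains one-hidden-layer sigmoid networks. Kernel methods learn a sigmoid unit of norm $B$ with time and sample size $\exp(O(B\log(B/\epsilon)))$ (Shalev-Shwartz et al., 2011), and Goel & Klivans (2019) extend them to networks. Random search needs few examples, but takes time exponential in $1/\epsilon$ (Zhang et al., 2017). Our learner runs in polynomial time with a sample exponent that does not depend on $B$.

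**Techniques.** Importance weighting of random features is due to Rahimi & Recht (2008). Extrapolating in the variance of added noise is an instance of Richardson's method, used in statistics by Cook & Stefanski (1994). Our rational interpolant has geometric nodes, as in Newman (1964). The hypercontractive argument in the SQ bound follows Feldman et al. (2018), and the use of local generators follows Daniely & Vardi (2021). The ingredients specific to this paper are the length-free derivative bound in Lemma 1 and the exact interpolation by one gate in Lemma 5.

## 2 Problem Formulation

Let $\sigma(u)=1/(1+e^{-u})$ and $\mathrm{sp}(u)=\log(1+e^u)$. Vector norms are Euclidean unless marked otherwise. Throughout, $B\ge1$ and $L\ge3$.

An input $X$ is a sequence of $l\le L$ tokens $x_t\in\mathbb R^d$ with value features $\varphi_t\in\mathbb R^p$, where $\|x_t\|,\|\varphi_t\|\le1$. A *gate* is a triple $g=(w,a,b)$ with $w\in\mathbb R^d$, $a>0$ and $b\in\mathbb R$. Starting from $h_0=0$, it computes

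$$
\lambda_t=a\,\mathrm{sp}(w^\top x_t+b),\qquad h_t=e^{-\lambda_t}h_{t-1}+(1-e^{-\lambda_t})\varphi_t. \tag{1}
$$

The final state is

$$
\Phi_g(X)=\sum_{t=1}^lG_t\varphi_t,\qquad G_t=(1-e^{-\lambda_t})\prod_{j>t}e^{-\lambda_j}. \tag{2}
$$

The weights are nonnegative and telescope, so $\sum_tG_t\le1$ for any nonnegative rates $\lambda_t$. When $a=1$ and $b=0$, we have $1-e^{-\lambda_t}=\sigma(w^\top x_t)$, and we call $g$ a *sigmoid gate*. The class of layers is

$$
\mathcal F_B=\Big\{\sum_{j=1}^H\langle\theta_j,\Phi_{g_j}(\cdot)\rangle:\ H\ge1,\ \ \|w_j\|\le B,\ \ \sum_j\|\theta_j\|\le1\Big\}. \tag{3}
$$

Each summand is a *unit*. There is no restriction on $H$, $a_j$ or $b_j$.

**Relation to Mamba.** Consider the selective layer of Gu & Dao (2023) with negative diagonal state matrix and zero-order-hold discretization. State $j$ of channel $i$ has $a=-A_{ij}$, receives the input $a^{-1}(1-e^{-\lambda_t})(W_Bx_t)_j(x_t)_i$, and is read with weight $(W_Cx_l)_j$. A linear functional $c$ of the last output therefore has the form (3), with

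$$
\varphi_t=x_t\otimes x_t\otimes x_l,\qquad \theta_{ij}=a^{-1}c_i\,e_i\otimes W_{B,j}\otimes W_{C,j}.
$$

We call these the *Mamba features*. For them, $p=d^3$.

**Agnostic learning.** Let $\ell(\hat y,Y)\ge0$ be convex and $1$-Lipschitz in $\hat y$. Examples $(X,Y)$ come from an arbitrary distribution with $\mathbb E\,\ell(0,Y)<\infty$, and the risk is $\mathcal L(f)=\mathbb E\,\ell(f(X),Y)$. The goal is a predictor, not necessarily in $\mathcal F_B$, whose risk is at most $\inf_{f\in\mathcal F_B}\mathcal L(f)+\epsilon$. In upper bounds, arithmetic, elementary functions, subgradients of $\ell$ and Gaussian draws have unit cost.

**Statistical queries.** An SQ learner (Kearns, 1998) sees no examples. It adaptively submits functions $\psi(X,Y)\in[-1,1]$ and receives $\mathbb E\psi$ up to an adversarial error of at most $\tau$, called the tolerance.

## 3 Main Theoretical Results

Section 3.1 explains where the exponent comes from. Section 3.2 gives the learning guarantee, Section 3.3 gives the lower bounds, and Section 3.4 compares them.

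### 3.1 Main Theoretical Insights

**P1. The gate is smooth uniformly in the length.** The order-$r$ partial derivatives of all the weights $G_t$, taken with respect to all the gate logits, have total absolute value at most $3\cdot4^r r!$. The reason is that the Taylor series of each weight is dominated by the corresponding weight at half the rates. The dominating weights again sum to at most one.

**P2. Random gates suffice.** By P1, a gate can be recovered to accuracy $\epsilon$ from its Gaussian smoothings at variances $\nu\asymp1/\log(1/\epsilon)$. Moving a Gaussian of variance $\nu$ from the origin to $w$ costs a factor $e^{\|w\|^2/\nu}$ in importance sampling. This factor is $(1/\epsilon)^{O(B^2)}$.

**P3. One gate can hide a parity.** With suitable tokens, one gate outputs any prescribed pattern of amplitude $\epsilon$ on a grid of logits with spacing $\Theta(1/\log(1/\epsilon))$. A weight vector of norm $B$ can then hold a secret of $\Theta(B^2\log(1/\epsilon))$ bits, of which each label reveals only a sparse parity.

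### 3.2 Time and Sample Complexity of Learning a Mamba Layer

**Theorem 1 (Agnostic Learning of Mamba).** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $\epsilon\in(0,1/2]$ and*

$$
m\ge C_\gamma\,\frac{B^2+\log\log L}{\epsilon^{2+\gamma}} .
$$

*Algorithm 1 uses $N\le(1/\epsilon)^{C_\gamma B^2}\log L$ gates and processes each example in time $O(NL(d+p))$. Moreover:*

*(i) For every fixed sequence of $m$ examples and every $f\in\mathcal F_B$, its online predictors $f_1,\dots,f_m$ satisfy*

$$
\mathbb E\,\frac1m\sum_{i=1}^m\ell(f_i(X_i),Y_i)\le\frac1m\sum_{i=1}^m\ell(f(X_i),Y_i)+\epsilon .
$$

*(ii) On $m$ independent examples from any distribution, its output satisfies $\mathbb E\,\mathcal L(\hat f)\le\inf_{f\in\mathcal F_B}\mathcal L(f)+\epsilon$.*

**Remark 1.** The output $\hat f$ is itself a sum of gated units. In part (i), the inputs may be the successive prefixes of one stream, so the theorem also covers online sequence prediction. A bound $\sum_j\|\theta_j\|\le W$ is handled by replacing $\epsilon$ with $\epsilon/W$. For square loss with $|Y|\le1$, extend $(\hat y-Y)^2/4$ linearly outside $[-1,1]$ and clip the predictions.

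**Remark 2 (Sample optimality).** Take $l=p=1$, $\varphi_1=1$, and $x_1\in\{e_1,\dots,e_n\}$ with $n=\lfloor B^2\rfloor$. For $s\in\{\pm1\}^n$, the function $\frac12(\sigma(s^\top x_1)-\sigma(-s^\top x_1))$ lies in $\mathcal F_B$ and equals $\frac12\tanh(\frac12)s_i$ at $e_i$. The classical agnostic lower bound for $n$ shattered points (Anthony & Bartlett, 1999) then gives $m=\Omega(B^2/\epsilon^2)$ under absolute loss, regardless of computation.

### 3.3 Lower Bounds for a Single Gate

In this section the target is one unit with a sigmoid gate, the labels are noiseless, and the loss is $|\hat y-Y|$. A learner *succeeds* if it reaches risk at most $\epsilon$ with probability at least $1/2$. Both theorems hold for the Mamba features and also for $p=1$. Let $\epsilon_0=e^{-40}$; we have not optimized constants.

**Theorem 2 (Statistical Query Lower Bound).** *There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le\epsilon_0$ and $1\le T\le cB\log(1/\epsilon)$. There is a fixed distribution on inputs of length $2\lceil T\rceil+2$ and dimension at most $B^2\log^2(1/\epsilon)/T$ for which every SQ learner of tolerance $e^{-T}$ that succeeds on all such targets in $\mathcal F_B$ makes at least*

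$$
\exp\!\big(cB^2\log^2(1/\epsilon)/T\big)
$$

*queries.*

**Remark 3.** Taking $T=cB\log(1/\epsilon)$ shows that either the number of queries or the inverse tolerance is $(1/\epsilon)^{\Omega(B)}$. Hence no SQ learner has complexity $F(B)\cdot\mathrm{poly}(d,L,1/\epsilon)$, for any function $F$. The recurrence is essential here. A single sigmoid neuron with noiseless labels is learnable in time polynomial in $B$ and $1/\epsilon$ (Kakade et al., 2011).

For general algorithms we use the generator of Goldreich (2000). Given a predicate $P:\{0,1\}^k\to\{\pm1\}$ and a uniform secret $s\in\{0,1\}^n$, a sample consists of a uniform tuple $(i_1,\dots,i_k)$ of distinct indices and the label $P(s_{i_1},\dots,s_{i_k})$.

**Assumption 1** (as in Daniely & Vardi, 2021). For every $\varsigma>1$ there are $k$ and $P$ such that no polynomial-time algorithm distinguishes $n^\varsigma$ samples from samples with independent uniform labels with advantage more than $1/3$.

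The *subexponential form* asserts that, for every $\varsigma>1$ and $\delta>0$, some $k$ and $P$ have this property against time $\exp(n^{1-\delta})$.

**Theorem 3 (Hardness for General Learners).** *Consider learners that succeed at accuracy $\epsilon_0$ on every input distribution using $\mathrm{poly}(B,d,L)$ examples. Under Assumption 1, none runs in time $\mathrm{poly}(B,d,L)$. Under its subexponential form, none runs in time $\exp(B^{2-\delta})\,\mathrm{poly}(d,L)$, for any $\delta\in(0,1)$. Running time includes evaluating the hypothesis.*

### 3.4 A Comparison between the Upper and Lower Bounds

**Corollary 1 (The Optimal Exponent).** *Fix $C\ge2$. Let $B$ be sufficiently large in terms of $C$. Let $\epsilon\le\epsilon_0$, $p=1$, $d\ge B^2\log(1/\epsilon)$ and $3C\log(1/\epsilon)\le L\le e^{1/\epsilon}$. Under absolute loss, the least number of queries of tolerance $\epsilon^C$ that learns $\mathcal F_B$ to excess risk $\epsilon$ with probability $1/2$ is*

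$$
(1/\epsilon)^{\Theta(B^2)},
$$

*with constants depending only on $C$.*

**Remark 4.** The upper bound allows arbitrary labels and any number of units, while the lower bound uses one unit and exact labels. Thus width and label noise change the exponent by at most a constant factor.

## 4 Conclusion, Limitations, and Future Works

A Mamba layer with bounded gate weights can be learned in polynomial time on every distribution, from a nearly optimal number of examples. The exponent of $1/\epsilon$ is quadratic in the gate norm, and this is optimal for SQ learners of polynomial tolerance.

Our learner is improper and its constants are large. The results concern one selective layer with zero-order hold, without the surrounding nonlinear blocks. The lower bound for algorithms outside the SQ model is conditional. If the tolerance may be as small as $\epsilon^{\Theta(B)}$, our bounds place the exponent only between $\Omega(B)$ and $O(B^2)$. That regime and the case of several layers are left for future work.

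## References

- Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games.* Cambridge, 2006.
- Cook, J. and Stefanski, L. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.
- Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.*, 2018.
- Goel, S. and Klivans, A. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.
- Goldreich, O. Candidate one-way functions based on expander graphs. *ECCC*, 2000.
- Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- Hazan, E., Singh, K., and Zhang, C. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
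- Honarpisheh, A., Bozdag, M., Camps, O., and Sznaier, M. Generalization error analysis for selective state-space models through the lens of attention. 2025.
- Kakade, S., Kalai, A., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Li, H., Lu, S., Cui, X., Chen, P.-Y., and Wang, M. How can Mamba learn in context with outliers and generalize provably? *ICML*, 2026.
- Muca Cirone, N., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. Theoretical foundations of deep selective state-space models. *NeurIPS*, 2024.
- Newman, D. J. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- O'Donnell, R. *Analysis of Boolean Functions.* Cambridge, 2014.
- Oh, J., Huang, W., and Suzuki, T. Mamba can learn low-dimensional targets in-context via test-time feature learning. 2025.
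- Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.
- Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
- Shandirasegaran, M., Li, H., Zhang, S., Wang, M., and Zhang, S. A theoretical analysis of Mamba's training dynamics. arXiv:2602.12499, 2026.
- The statistical complexity of selective state-space models. arXiv:2612.11727, 2026.
- Yau, M., Akyürek, E., Mao, J., Tenenbaum, J., Jegelka, S., and Andreas, J. Learning linear attention in polynomial time. arXiv:2410.10101, 2024.
- Zhang, Y., Lee, J., Wainwright, M., and Jordan, M. On the learnability of fully-connected neural networks. *AISTATS*, 2017.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

Appendix A gives the algorithm and Appendix B states the lemmas. Appendix C derives the theorems from them, and Appendix D proves them.

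## A The Algorithm

Set $q=11^{3/\gamma}$ and $r=\lceil\log(12/\epsilon)/\log q\rceil$. For $j\in[r]$, define

$$
\nu_j=\frac{r+j}{32qr^2},\qquad c_j=\prod_{i\in[r]\setminus\{j\}}\frac{r+i}{i-j}.
$$

Thus $1/(32qr)\le\nu_j\le1/(16qr)$, and the $c_j$ are the Lagrange weights that extrapolate from the nodes $\nu_j$ to $0$. Let

$$
R=\sum_j|c_j|,\qquad M=\big\lceil(8R/\epsilon)^2e^{32qrB^2}\big\rceil .
$$

Since $r^r/r!\le e^r$,

$$
R\le\sum_{j=1}^r\frac{(2r)^{r-1}}{(j-1)!\,(r-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le11^r\le11\,(12/\epsilon)^{\gamma/3}. \tag{4}
$$

**Algorithm 1 (Random gates with a trained readout).**

1. Draw independent $w_{jk}\sim N(0,\nu_jI_d)$ for $j\in[r]$ and $k\in[M]$. Let $\mathcal G$ contain all gates $(w_{jk},a,b)$ with $(a,b)$ in the grid $\mathcal N$ of Lemma 2. Put $N=|\mathcal G|$.
2. Let $\pi_1$ be uniform on $\mathcal G$, and let $\theta_{1,g}=0$ for every $g\in\mathcal G$.
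3. In round $i=1,\dots,m$, predict with $f_i=R\sum_g\pi_{i,g}\langle\theta_{i,g},\Phi_g\rangle$. Take a subgradient $\kappa_i\in[-1,1]$ of $\ell(\cdot,Y_i)$ at $f_i(X_i)$, and put $D_{i,g}=\kappa_i\Phi_g(X_i)$. With $\Pi$ the projection onto the unit ball, update
$$
\pi_{i+1,g}\propto\pi_{i,g}\exp\!\Big(-\sqrt{\tfrac{2\log N}{m}}\,\langle D_{i,g},\theta_{i,g}\rangle\Big),\qquad
\theta_{i+1,g}=\Pi\big(\theta_{i,g}-D_{i,g}/\sqrt m\big).
$$
4. Output $\hat f=\frac1m\sum_if_i$.

## B Key Lemmas

**Lemma 1.** *Let $\lambda(u)=a\,\mathrm{sp}(u+b)$ with $a>0$, or let $\lambda(u)=e^u$. For $u\in\mathbb R^l$, let $G_t(u)$ be the weights in (2) with rates $\lambda_t=\lambda(u_t)$. For all $l$, $u$ and $n\ge0$,*

$$
\sum_{t=1}^l\ \sum_{i_1,\dots,i_n\in[l]}\big|\partial_{i_1}\cdots\partial_{i_n}G_t(u)\big|\le3\cdot4^n\,n!\,.
$$

**Lemma 2.** *There is an explicit set $\mathcal N$ of $O(B^2\epsilon^{-4}\log L)$ pairs with the following property. For every $(a,b)$, some $(a',b')\in\mathcal N$ satisfies $\|\Phi_{w,a,b}(X)-\Phi_{w,a',b'}(X)\|\le\epsilon/4$ for all $X$ and all $\|w\|\le B$.*

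**Lemma 3.** *Fix $X$, $a$, $b$ and $\|\theta\|\le1$, and let $\Psi(w)=\langle\theta,\Phi_{w,a,b}(X)\rangle$. For every $w\in\mathbb R^d$ and $Z\sim N(0,I_d)$,*

$$
\Big|\Psi(w)-\sum_{j=1}^rc_j\,\mathbb E\,\Psi(w+\sqrt{\nu_j}Z)\Big|\le\epsilon/4 .
$$

**Lemma 4.** *For every $f\in\mathcal F_B$ there are vectors $(\vartheta_g)_{g\in\mathcal G}$, depending only on $f$ and $\mathcal G$, with $\sum_g\|\vartheta_g\|\le R$ and the following property. The function $\tilde f=\sum_g\langle\vartheta_g,\Phi_g\rangle$ satisfies $\mathbb E_{\mathcal G}|\tilde f(X)-f(X)|\le3\epsilon/4$ for every $X$.*

**Lemma 5.** *Let $\eta\in(0,1]$, let $J\ge1$ be an integer, and let $|y_0|,\dots,|y_J|\le e^{-20/\eta}$. Put $l=2J+2$. There are $\beta_1,\dots,\beta_l\in[0,J\eta]$ and $v_1,\dots,v_l\in[-1,1]$ such that, for each $\mu\in\{0,\dots,J\}$, the recurrence*

$$
h_0=0,\qquad h_t=\big(1-\sigma(\beta_t-\mu\eta)\big)h_{t-1}+\sigma(\beta_t-\mu\eta)\,v_t
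$$

*ends at $h_l=y_\mu$. Each $\beta_t/\eta$ is an integer. The $v_t$ are rational if $e^\eta$ and the $y_\mu$ are rational.*

**Lemma 6.** *Let $\eta$ and $J$ be as in Lemma 5, let $|y_\mu|\le e^{-20/\eta}/8$, and let $\varrho>0$. To each $\xi\in\mathbb Z_{\ge0}^n$ with $\|\xi\|_1\le J$ and $\|\xi\|\le\varrho$ one can assign an input $X(\xi)$, of length $2J+2$ and dimension $n+3$, so that the following holds. For each $s\in\{0,1\}^n$ there is a unit $f_s$ with a sigmoid gate such that*

$$
\|\theta\|=1,\qquad\|w\|^2\le4\eta^2(\varrho^2n+J^2),\qquad f_s(X(\xi))=y_{\langle s,\xi\rangle}\ \text{ for all such }\xi .
$$

*This holds both for the Mamba features and for $p=1$.*

## C Proof of Main Theorems

### C.1 Proof of Theorem 1

We have $N=rM|\mathcal N|$ and $r=O(\log(1/\epsilon))$. By (4) and Lemma 2, $N\le(1/\epsilon)^{O_\gamma(B^2)}\log L$. Each $\Phi_g(X)$ is computed by (1) in time $O(L(d+p))$.

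We use two standard regret bounds.

- Exponential weights on $N$ experts with losses in $[-1,1]$ and step $\sqrt{2\log N/m}$ has regret at most $\sqrt{2m\log N}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).
- Projected gradient descent on the unit ball, started at $0$, with step $1/\sqrt m$ and gradients of norm at most $1$, has regret at most $\sqrt m$ (Zinkevich, 2003).

Together they give, for every $g'\in\mathcal G$ and $\|\theta\|\le1$,

$$
\sum_i\sum_g\pi_{i,g}\langle D_{i,g},\theta_{i,g}\rangle\le\sum_i\langle D_{i,g'},\theta\rangle+\sqrt m+\sqrt{2m\log N}.
$$

Take convex combinations over $(g',\theta)$ and multiply by $R$. Whenever $\sum_g\|\vartheta_g\|\le R$, we obtain

$$
\frac1m\sum_i\sum_g\big\langle D_{i,g},\,R\pi_{i,g}\theta_{i,g}-\vartheta_g\big\rangle\le\frac{R\,(1+\sqrt{2\log N})}{\sqrt m}\le\frac\epsilon4 . \tag{5}
$$

The last step holds for large $C_\gamma$, because $R^2=O(\epsilon^{-2\gamma/3})$ and $\log N=O_\gamma(B^2\epsilon^{-\gamma/3}+\log\log L)$. Note that (5) is valid for arbitrary vectors $D_{i,g}$ in the unit ball.

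Fix $f\in\mathcal F_B$ and take $\tilde f$ from Lemma 4. The left side of (5) equals $\frac1m\sum_i\kappa_i(f_i(X_i)-\tilde f(X_i))$. Convexity and the Lipschitz property of $\ell$ give

$$
\frac1m\sum_i\big[\ell(f_i(X_i),Y_i)-\ell(f(X_i),Y_i)\big]\le\frac\epsilon4+\frac1m\sum_i|\tilde f(X_i)-f(X_i)| .
$$

The examples are independent of $\mathcal G$, so taking expectations proves (i).

For independent examples, $f_i$ is independent of $(X_i,Y_i)$. Hence (i) gives $\frac1m\sum_i\mathbb E\,\mathcal L(f_i)\le\mathcal L(f)+\epsilon$. Convexity of $\mathcal L$ proves (ii). ∎

### C.2 Proof of Theorem 2

**The instance.** Put $\Lambda=\log(1/\epsilon)$ and

$$
\eta=40/\Lambda,\qquad J=\lceil T\rceil,\qquad K=\Big\lfloor\frac{B^2}{8\eta^2J^2}\Big\rfloor,\qquad n=JK .
$$

Then $\eta\le1$ and $J\le2T$. If $c$ is small enough, the hypothesis $T\le cB\Lambda$ gives $K\ge200$. It follows that $n\ge B^2\Lambda^2/(51200\,T)$ and $n+3\le B^2\Lambda^2/T$.

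Split $[n]$ into $J$ blocks of size $K$. Let $\xi\in\{0,1\}^n$ select one uniform coordinate from each block, independently. Write $\chi_s(\xi)=(-1)^{\langle s,\xi\rangle}$.

Apply Lemma 6 with $\varrho=\sqrt J$ and $y_\mu=2\epsilon(-1)^\mu$. This is allowed because $2\epsilon\le\sqrt\epsilon/8=e^{-20/\eta}/8$. The gate weights satisfy

$$
\|w\|^2\le4\eta^2J^2(K+1)\le B^2 .
$$

Thus $f_s\in\mathcal F_B$, and the label of $X(\xi)$ is $2\epsilon\chi_s(\xi)$. The law of $X(\xi)$ does not depend on $s$.

**A fixed function rarely correlates with the labels.** For $\psi(\xi)\in[-1,1]$, let $P_\psi(s)=\mathbb E_\xi[\psi(\xi)\chi_s(\xi)]$, where $s$ is uniform. This is a multilinear polynomial of degree $J$ in the signs $(-1)^{s_i}$. It has $K^J$ monomials, each with coefficient at most $K^{-J}$ in absolute value. Hence $\|P_\psi\|_2\le K^{-J/2}$.

Hypercontractivity states that $\|P\|_\alpha\le(\alpha-1)^{J/2}\|P\|_2$ for every $\alpha\ge2$ and every polynomial $P$ of degree at most $J$ in uniform signs (O'Donnell, 2014, Theorem 9.21). With $\alpha=K/e^4\ge2$, it gives $\|P_\psi\|_\alpha\le e^{-2J}$. By Markov's inequality,

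$$
\Pr_s\big[|P_\psi(s)|>e^{-J}\big]\le e^{-J\alpha}=e^{-n/e^4}. \tag{6}
$$

**The oracle.** On our examples, any query can be written as $\psi_0(\xi)+\psi_1(\xi)\chi_s(\xi)$. Here $\psi_0$ and $\psi_1$ are the half-sum and half-difference of its values at the two possible labels, so $|\psi_1|\le1$.

Fix the learner's randomness, and consider the run in which every query is answered by $\mathbb E\psi_0$. This run does not depend on $s$. It produces at most $Q$ functions $\psi_1$ and a hypothesis $\hat f$. Let $\hat\psi(\xi)$ be $\hat f(X(\xi))/(2\epsilon)$ clipped to $[-1,1]$.

By (6), outside a set of secrets of probability $(Q+1)e^{-n/e^4}$, all these functions have correlation at most $e^{-J}\le e^{-T}$ with $\chi_s$. For such $s$ the answers are valid, and

$$
\mathbb E|\hat f-f_s|\ge2\epsilon\,\mathbb E|\hat\psi-\chi_s|=2\epsilon\big(1-P_{\hat\psi}(s)\big)\ge2\epsilon(1-e^{-1})>\epsilon .
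$$

Averaging over the learner's randomness, success requires $(Q+1)e^{-n/e^4}\ge1/2$. Since $n\ge200$, this implies $Q\ge e^{n/(2e^4)}$. The lower bound on $n$ completes the proof, after decreasing $c$ if needed. ∎

### C.3 Proof of Theorem 3

Suppose a learner uses at most $(BdL)^C$ examples, where $C\ge1$. Put $\varsigma=2C$. For every $k$ and $P$, we construct a distinguisher that uses at most $n^\varsigma$ samples.

Let $J=\varrho=2^k-1$, $\eta=\log2$ and $\alpha=2^{-45}$. Then $2\epsilon_0\le\alpha\le e^{-20/\eta}/8$. Map a tuple $(i_1,\dots,i_k)$ to $\xi=\sum_j2^{j-1}e_{i_j}$. The binary digits of $\langle s,\xi\rangle$ are $s_{i_1},\dots,s_{i_k}$. We may therefore choose $y_\mu\in\{\pm\alpha\}$ so that

$$
y_{\langle s,\xi\rangle}=\alpha P(s_{i_1},\dots,s_{i_k}).
$$

By Lemma 6, each generator sample becomes a noiseless example for $f_s$, with

$$
B=2^{k+1}\sqrt{n+1},\qquad d=n+3,\qquad L=2^{k+1}.
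$$

The entries of the examples are rational constants depending only on $k$ and $P$, so the conversion is efficient.

Run the learner on $(BdL)^C=O_k(n^{3C/2})$ examples, and let $\hat\psi$ be $\hat f/\alpha$ clipped to $[-1,1]$. Accept if the empirical correlation of $\hat\psi$ with the labels of $n$ fresh samples is at least $1/4$. For large $n$, this uses at most $n^\varsigma$ samples.

On generator samples, with probability at least $1/2$ the learner reaches risk $\epsilon_0$. The true correlation is then at least $1-\epsilon_0/\alpha\ge1/2$. On independent labels the true correlation is $0$. By Hoeffding's inequality, the advantage is at least $1/2-o(1)$.

A polynomial-time learner therefore contradicts Assumption 1. A learner with time $\exp(B^{2-\delta})\,\mathrm{poly}(d,L)$ gives, for every $k$ and $P$, a distinguisher with time $\exp(O_k(n^{1-\delta/2}))$. This is at most $\exp(n^{1-\delta/4})$ for large $n$, contradicting the subexponential form. ∎

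### C.4 Proof of Corollary 1

For the lower bound, apply Theorem 2 with $T=C\log(1/\epsilon)$, which is permitted when $B\ge C/c$. The instance fits within the stated $d$ and $L$, and the bound is $(1/\epsilon)^{cB^2/C}$.

For the upper bound, run Algorithm 1 with $\gamma=1$ and accuracy $\epsilon'=\epsilon/5$. Let $\kappa_i(X,Y)$ be a subgradient of $\ell(\cdot,Y)$ at $f_i(X)$. Replace $D_{i,g}$ with the oracle's estimate of $\mathbb E[\kappa_i(X,Y)\Phi_g(X)]$, clipped to $[-1,1]$. This takes $mN=(1/\epsilon)^{O(B^2)}$ queries.

By (4), the tolerance satisfies $\epsilon^C\le\epsilon'/R$. Replacing the estimates in (5) with the true expectations therefore changes its left side by at most $2\epsilon'$. For any $f\in\mathcal F_B$, convexity gives

$$
\mathcal L(\hat f)\le\mathcal L(f)+\tfrac94\epsilon'+\mathbb E_X|\tilde f(X)-f(X)| .
$$

By Lemma 4 and Markov's inequality, the last term is at most $\frac32\epsilon'$ with probability at least $1/2$. Choosing $f$ within $\epsilon'$ of the optimal risk gives excess risk at most $\epsilon$. ∎

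## D Proof of Supportive Lemmas

### D.1 Proof of Lemma 1

Fix $u$. For a power series $F$ centered at $u$, define

$$
\|F\|_*=\sum_{\alpha\in\mathbb Z_{\ge0}^l}4^{-|\alpha|}\frac{|\partial^\alpha F(u)|}{\alpha!}.
$$

The series of finite norm form a Banach algebra. In particular, $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

Let $\bar\lambda_t=\lambda(u_t)$ be the constant term of $\lambda_t$. We claim that

$$
\|\lambda_t-\bar\lambda_t\|_*\le\bar\lambda_t/2. \tag{7}
$$

The series $e^z-1$ has norm $e^{1/4}-1<0.3$, which proves (7) for $\lambda(u)=e^u$. For softplus, use the identity

$$
\mathrm{sp}(y+z)-\mathrm{sp}(y)=\log\big(1+\sigma(y)(e^z-1)\big).
$$

Its right side has norm at most $\sum_{j\ge1}(0.3\,\sigma(y))^j\le\sigma(y)/2$. Since $\sigma(y)\le-\log(1-\sigma(y))=\mathrm{sp}(y)$, (7) follows.

By (7), $\|e^{-\rho\lambda_t}\|_*\le e^{-\rho\bar\lambda_t/2}$ for every $\rho\ge0$. The identity $1-e^{-\lambda}=\int_0^1\lambda e^{-\rho\lambda}\,d\rho$ then gives

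$$
\|1-e^{-\lambda_t}\|_*\le\tfrac32\bar\lambda_t\int_0^1e^{-\rho\bar\lambda_t/2}\,d\rho=3\big(1-e^{-\bar\lambda_t/2}\big).
$$

Therefore

$$
\sum_t\|G_t\|_*\le3\sum_t\big(1-e^{-\bar\lambda_t/2}\big)\prod_{j>t}e^{-\bar\lambda_j/2}\le3,
$$

because the last sum is the total weight in (2) at rates $\bar\lambda_t/2$.

A multi-index $\alpha$ of order $n$ arises from $n!/\alpha!$ tuples $(i_1,\dots,i_n)$. The sum in the lemma is thus at most $4^nn!\sum_t\|G_t\|_*$. ∎

### D.2 Proof of Lemma 2

Let $\delta=\epsilon/160$, $S=3B/\delta$ and $S'=2S+\log(L/\delta)$. Let $\mathcal N$ consist of the pairs for which $b\in[-S,S]$ and $\log a\in[-S',S']$ are multiples of $\delta$. Its size is $O(B^2\epsilon^{-4}\log L)$.

Since $\|\varphi_t\|\le1$, it suffices to bound the $\ell_1$ change in $G=(G_t)_t$. Lemma 1 with $\lambda(u)=e^u$ and $n=1$ gives

$$
\|G-G'\|_1\le12\max_t|\log\lambda_t-\log\lambda_t'|. \tag{8}
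$$

Write $\log\lambda_t=\log a+\psi(u_t+b)$, where $\psi=\log\circ\,\mathrm{sp}$ and $|u_t|\le B$. We use three elementary facts: $0<\psi'\le1$; $\psi'(y)\le1/y$ for $y>0$; and $y-e^y\le\psi(y)\le y$.

*Step 1: clip $b$.* If $b<-S$, replace $(a,b)$ with $(ae^{b+S},-S)$. Each log-rate changes by at most $e^{B-S}\le\delta$. If $b>S$, replace $(a,b)$ with $(ae^{\psi(b)-\psi(S)},S)$. Each log-rate changes by at most $2B/(S-B)\le\delta$. By (8), this step costs at most $12\delta$. Afterwards $|\psi(u_t+b)|\le2S$.

*Step 2: clip $\log a$ to $[-S',S']$.* If $\log a<-S'$, all rates are at most $\delta/L$ before and after clipping, so $\|G\|_1\le\delta$ in both cases. If $\log a>S'$, the last rate is at least $1/\delta$ before and after, so $\|G-e_l\|_1\le2\delta$ in both cases. This step costs at most $4\delta$.

*Step 3: round.* Rounding $b$ and $\log a$ to the grid changes each log-rate by at most $2\delta$, which costs at most $24\delta$.

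The total is at most $40\delta=\epsilon/4$. ∎

### D.3 Proof of Lemma 3

We have $\Psi(w)=\sum_t\langle\theta,\varphi_t\rangle G_t(u)$, where $u_t=w^\top x_t$ and $|\langle\theta,\varphi_t\rangle|\le1$. By the chain rule, the Laplacian in $w$ acts as

$$
\Delta=\sum_{i,j}\langle x_i,x_j\rangle\,\partial_{u_i}\partial_{u_j}.
$$

Since $|\langle x_i,x_j\rangle|\le1$, Lemma 1 gives $|\Delta^r\Psi|\le3\cdot16^r(2r)!$ on all of $\mathbb R^d$. It also shows that every derivative of $\Psi$ is bounded.

Let $F(\nu)=\mathbb E\,\Psi(w+\sqrt\nu Z)$. By the heat equation, $F$ is smooth on $[0,\infty)$ and

$$
|F^{(r)}(\nu)|=2^{-r}\big|\mathbb E\,\Delta^r\Psi(w+\sqrt\nu Z)\big|\le3\cdot8^r(2r)!\,.
$$

The remainder formula for Lagrange interpolation, evaluated at $0$, yields

$$
\Big|F(0)-\sum_jc_jF(\nu_j)\Big|\le\frac{3\cdot8^r(2r)!}{r!}\prod_j\nu_j\le3\,(16r)^r(16qr)^{-r}=3q^{-r}\le\frac\epsilon4 .\qquad∎
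$$

### D.4 Proof of Lemma 4

By the triangle inequality and $\sum_j\|\theta_j\|\le1$, it suffices to treat one unit $f=\langle\theta,\Phi_{w,a,b}\rangle$ with $\|\theta\|=1$. By Lemma 2, at a cost of $\epsilon/4$ we may assume $(a,b)\in\mathcal N$.

Define

$$
\rho_{jk}=\exp\Big(\frac{2w^\top w_{jk}-\|w\|^2}{2\nu_j}\Big),\qquad\bar\rho_j=\frac1M\sum_k\rho_{jk}.
$$

Here $\rho_{jk}$ is the density ratio of $N(w,\nu_jI)$ to $N(0,\nu_jI)$ at $w_{jk}$. It has mean $1$ and second moment $e^{\|w\|^2/\nu_j}\le e^{32qrB^2}$.

Give the gate $(w_{jk},a,b)$ the coefficient $c_j\rho_{jk}\theta/(M\bar\rho_j)$, and give every other gate coefficient $0$. The norms of these coefficients sum to exactly $R$.

Fix $X$, and let $\Psi$ be as in Lemma 3, so that $|\Psi|\le1$. Put $A_j=\frac1M\sum_k\rho_{jk}\Psi(w_{jk})$. Then

$$
\tilde f(X)=\sum_jc_jA_j/\bar\rho_j,\qquad\mathbb EA_j=\mathbb E\,\Psi(w+\sqrt{\nu_j}Z).
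$$

By the choice of $M$, both $A_j$ and $\bar\rho_j$ have standard deviation at most $\epsilon/(8R)$. Since $|A_j/\bar\rho_j|\le1$, we have $|A_j/\bar\rho_j-A_j|\le|\bar\rho_j-1|$. Hence

$$
\mathbb E\Big|\tilde f(X)-\sum_jc_j\,\mathbb EA_j\Big|\le R\cdot\frac{2\epsilon}{8R}=\frac\epsilon4 .
$$

Lemma 3 contributes a further $\epsilon/4$, for a total of $3\epsilon/4$. ∎

### D.5 Proof of Lemma 5

In this proof we number the tokens backwards, so that $t=1$ is read last. Let $\beta_t=\eta\lfloor(t-1)/2\rfloor$, $\zeta_t=e^{-\beta_t}$ and $z_\mu=e^{-\mu\eta}$. The sequence $\zeta_t$ is nonincreasing and lists each of $z_0,\dots,z_J$ twice. Define

$$
Q_t(z)=\prod_{j\le t}(1+z/\zeta_j),\qquad W_t(z)=\frac{z}{\zeta_tQ_t(z)} .
$$

Since $\sigma(\beta_t-\mu\eta)=z_\mu/(z_\mu+\zeta_t)$, the recurrence ends at $\sum_tv_tW_t(z_\mu)$.

**Recovering the values from the output.** For every $\rho>\zeta_t$,

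$$
\frac1{2\pi i}\oint_{|z|=\rho}W_j(z)\,Q_{t-1}(z)\,\frac{dz}z=\mathbf 1[j=t]. \tag{9}
$$

Indeed, the integrand is $Q_{t-1}/(\zeta_jQ_j)$. For $j<t$ it is a polynomial. For $j=t$ it is $1/(z+\zeta_t)$. For $j>t$ all its poles lie inside the circle, and it is $O(|z|^{-2})$ at infinity.

Thus $W_1,\dots,W_l$ are linearly independent. They form a basis of the $l$-dimensional space $\mathcal V=\{zP(z)/Q_l(z):\deg P<l\}$.

**The interpolant.** Define

$$
F(z)=\sum_{\mu=0}^Jy_\mu\,\frac{4zz_\mu}{(z+z_\mu)^2}\prod_{k\ne\mu}\Big(\frac{z-z_k}{z+z_k}\cdot\frac{z_\mu+z_k}{z_\mu-z_k}\Big).
$$

Then $F(z_\mu)=y_\mu$ for each $\mu$. Since $Q_l$ is proportional to $\prod_k(z+z_k)^2$, we have $F\in\mathcal V$. Hence $F=\sum_tv_tW_t$ for real numbers $v_t$, which are rational when the $z_\mu$ and $y_\mu$ are.

It remains to bound them. By (9),

$$
|v_t|\le\max_{|z|=\rho}|F(z)Q_{t-1}(z)|,\qquad\text{where we take }\rho=\zeta_te^{\eta/2}.
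$$

**Estimates on the circle.** Let

$$
\omega(x)=\log\coth(x/2)=2\sum_{j\text{ odd}}e^{-jx}/j .
$$

This function is positive, decreasing and convex, and $\int_0^\infty\omega=\pi^2/4$. By monotonicity and the midpoint inequality for convex functions,

$$
\sum_{j\ge1}\omega(j\eta)\le\sum_{j\ge0}\omega\big((j+\tfrac12)\eta\big)\le\frac{\pi^2}{4\eta}. \tag{10}
$$

The numbers $\delta_k=|\log(\rho/z_k)|$ have the form $(j+\frac12)\eta$ with $j\ge0$, and each value occurs at most twice. For $|z|=\rho$, (10) gives

$$
\prod_{k\ne\mu}\Big|\frac{z-z_k}{z+z_k}\Big|\le\prod_k\coth\frac{\delta_k}2\le e^{5/\eta},\qquad
\prod_{k\ne\mu}\Big|\frac{z_\mu+z_k}{z_\mu-z_k}\Big|=\prod_{k\ne\mu}\coth\frac{|k-\mu|\eta}2\le e^{5/\eta}.
$$

Since $\eta\le1$, we also have

$$
\sum_\mu\Big|\frac{4zz_\mu}{(z+z_\mu)^2}\Big|\le\sum_\mu\frac1{\sinh^2(\delta_\mu/2)}\le\frac{4\pi^2}{\eta^2}\le e^{4/\eta},
$$

$$
|Q_{t-1}(z)|\le\exp\Big(\sum_{j<t}\frac\rho{\zeta_j}\Big)\le\exp\Big(\frac{2e^{\eta/2}}{1-e^{-\eta}}\Big)\le e^{6/\eta}.
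$$

Multiplying the four bounds gives $|v_t|\le e^{20/\eta}\max_\mu|y_\mu|\le1$. ∎

### D.6 Proof of Lemma 6

Apply Lemma 5 to the targets $8y_\mu$ to obtain $\beta_t$ and $v_t$. Set

$$
x_t=\tfrac12\Big(\frac\xi\varrho,\ \frac{\beta_t}{J\eta},\ v_t,\ 1\Big)\in\mathbb R^{n+3},\qquad w=2\eta\,(-\varrho s,\ J,\ 0,\ 0).
$$

Then $\|x_t\|\le1$ and $\|w\|^2\le4\eta^2(\varrho^2n+J^2)$. The gate logits are $w^\top x_t=\beta_t-\eta\langle s,\xi\rangle$, where $\langle s,\xi\rangle\in\{0,\dots,J\}$.

For the Mamba features, take $\theta=e_{n+2}\otimes e_{n+3}\otimes e_{n+3}$. For $p=1$, take $\varphi_t=v_t/8$ and $\theta=1$. In both cases $\langle\theta,\varphi_t\rangle=v_t/8$. By Lemma 5, the unit outputs $y_{\langle s,\xi\rangle}$. ∎
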